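\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\renewcommand{\baselinestretch}{1.25}
\numberwithin{equation}{section}

\newcommand{\wh}{\widehat}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\askip}{\vspace{0.1in}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{\bf A Short Proof of Consistency for Copula-Based Estimation of Extreme Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorem of Gong, Li, Peng and Yao
for their bootstrap estimator of an extreme quantile of a function of
dependent random variables. The original argument starts from the unproved
assertion that the fitted tail probability at the estimator is
asymptotically equal to the nominal level. We do without this step by
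evaluating the fitted tail halfway between the estimator and the model
quantile, where monotonicity alone controls it. The proof accounts for the
Monte Carlo error, and its only probabilistic tools are the quantile
transformation and Chebyshev's inequality. An example shows that the step
we avoid can fail under the conditions of the theorem.
\end{abstract}

\noindent
{\sl Keywords}: Bootstrap, consistency, copula, extreme quantile, order
statistics, quantile transformation.

\section{Introduction}

Suppose that we observe $n$ copies $\bX_1,\cdots,\bX_n$ of a random vector
$\bX=(X_1,\cdots,X_p)$, and that a known function $h$ turns $\bX$ into a
scalar risk $\xi=h(\bX)$. We are concerned with the quantile
\begin{equation}\label{a1}
q=\min\{x: P(\xi>x)\le\alpha\},
\end{equation}
where $\alpha=\alpha_n\to0$, possibly faster than $1/n$.

Such quantiles are usually estimated by extrapolation based on extreme
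value theory; see de Haan and Ferreira (2006). Gong, Li, Peng and Yao
(2013), hereafter GLPY, combine instead the empirical marginal
distributions with a fitted parametric copula, simulate from the resulting
model, and take a sample quantile $\wh Q$ of the simulated risks. Their
main result, Theorem~1, states that $\wh Q/q\pto1$ under six regularity
conditions. Models with empirical marginals were also studied by Mainik
(2015), who obtained uniform consistency and root-$n$ rates for the
distribution function of a monotone aggregate. Those results concern
absolute errors, and so do not reach levels below $1/n$.

The only earlier proof of the theorem that we know of is the original one.
(We refer throughout to the arXiv version of GLPY.) Write $\wh\theta$ for
the estimated copula parameter and $\wh T_{\wh\theta}$ for the fitted tail
function, defined in section~2. That proof starts from the assertion
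\begin{equation}\label{a2}
\wh T_{\wh\theta}(\wh Q)/\alpha\pto1,
\end{equation}
which is equation (3.2) of GLPY. It then splits
$\wh T_{\wh\theta}(\wh Q)-\alpha$ into three differences of integrals,
compares $\wh Q$ with the quantile $q_{\wh\theta}$ of $\xi$ under the fitted
copula, and finally compares $q_{\wh\theta}$ with $q$. It is brief because
(\ref{a2}) is not proved. As $\wh T_{\wh\theta}$ is a step function and
$\wh Q$ is one of its jump points, (\ref{a2}) calls for control of both the
Monte Carlo error and the jump at $\wh Q$. The six conditions do not control
the jump, and Example~1 below shows that (\ref{a2}) can be false.

Our proof needs neither (\ref{a2}) nor the decomposition. It rests on one
observation: at the \emph{midpoint} of $\wh Q$ and $q_{\wh\theta}$, the
fitted tail is trapped between two numbers known to be close to $\alpha$,
however large its jumps are.

The passage through $q_{\wh\theta}$, and the comparison of $q_{\wh\theta}$
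with $q$, are taken from GLPY. The quantile transformation and the use of
monotonicity in consistency proofs are classical; see Chapter~21 and
Lemma~5.10 of van der Vaart (1998). Replacing an estimator by a convex
combination of itself and its target is a known device in convex
M-estimation; see, e.g., van de Geer (2007). Our contribution is to notice
that this device removes the one problematic step here.

Section~2 defines the estimator. Section~3 contains the theorem, its proof
and two examples.

\section{Methodology}

\subsection{Notation}

Let $\bX$ have continuous marginal distribution functions $F_1,\cdots,F_p$.
Its copula is the member $P_{\theta_0}$ of a family
$\{P_\theta:\theta\in\Theta\subset R^d\}$ of distributions on $[0,1]^p$
with uniform marginals, and $\wh\theta$ is an estimator of $\theta_0$. With
$\bX_i=(X_{i1},\cdots,X_{ip})$, put
\[
\wh F_j(x)=\frac1{n+1}\sum_{i=1}^nI(X_{ij}\le x),\qquad
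D_n=\Big[\frac1{n+1},\,\frac n{n+1}\Big]^p .
\]
Inverses are defined by $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. We work with three
non-increasing functions of $x$:
\begin{align*}
T_\theta(x)&=P_\theta\big[\,\bu\in(0,1)^p:\;
   h\{F_1^{-1}(u_1),\cdots,F_p^{-1}(u_p)\}>x\,\big],\\
T^\circ_\theta(x)&=P_\theta\big[\,\bu\in D_n:\;
   h\{F_1^{-1}(u_1),\cdots,F_p^{-1}(u_p)\}>x\,\big],\\
\wh T_\theta(x)&=P_\theta\big[\,\bu\in D_n:\;
   h\{\wh F_1^{-1}(u_1),\cdots,\wh F_p^{-1}(u_p)\}>x\,\big].
\end{align*}
They are the probabilities of the sets called $A(x)$, $A_n(x)$ and $B_n(x)$
in GLPY.\footnote{GLPY write $F_j^{-1}\circ\wh G_j^{-1}$ in place of
$\wh F_j^{-1}$. We read their $\wh G_j$ as the rescaled empirical
distribution function of the $F_j(X_{ij})$, as is required for $B_n(x)$ to
describe the resampled values.}
Let $q_\theta=\min\{x:T_\theta(x)\le\alpha\}$, so that $q=q_{\theta_0}$.
As in equation (3.1) of GLPY, the level is taken to be attained:
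\begin{equation}\label{b1}
T_\theta(q_\theta)=\alpha .
\end{equation}
This is automatic when $\xi$ has a continuous distribution under each
$P_\theta$.

\subsection{Estimation for extreme quantiles}

Given the data, draw vectors $\bu$ independently from $P_{\wh\theta}$ until
$m$ of them have fallen in $D_n$. Let $\xi_1^\star,\cdots,\xi_m^\star$ be
the values of $h\{\wh F_1^{-1}(u_1),\cdots,\wh F_p^{-1}(u_p)\}$ at those $m$
vectors. Conditionally on the data they are independent, with survival
function $\wh T_{\wh\theta}/\pi_n$, where
\begin{equation}\label{b2}
\pi_n=P_{\wh\theta}(D_n)\ge1-\frac{2p}{n+1}
\end{equation}
because the marginals are uniform. The estimator is
\begin{equation}\label{b3}
\wh Q=\mbox{the $k$-th largest of }\xi_1^\star,\cdots,\xi_m^\star,
\qquad k=\lfloor m\alpha\rfloor,
\end{equation}
where $m=m_n$ satisfies $m\alpha\to\infty$.

\askip
\noindent
{\bf Remark 1}. Two points left implicit in GLPY have been spelt out.
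First, they ask for $m$ to be sufficiently large. We express this as
$m\alpha\to\infty$, which cannot be dropped (Example~2). Secondly,
$\wh F_j^{-1}(u)$ does not exist for $u>n/(n+1)$, so some rule is needed near
the boundary. We use the draws in $D_n$, which are the ones counted by their
sets $B_n(x)$. Nothing is lost by these choices, since Theorem~1 below also
covers every version of the estimator for which their premise (\ref{a2})
holds.

\section{Asymptotic properties}

For quantities $a_\theta$ and $b_\theta$, which may be random and may depend
on $n$, write $a_\theta\approx b_\theta$ if
\[
\sup_{\|\theta-\theta_0\|\le M\Delta_n}|a_\theta/b_\theta-1|\pto0
\qquad\mbox{for every constant } M>0,
\]
where $\Delta_n$ is the rate in A1 below. This relation is transitive. In
this notation the conditions of GLPY read as follows.

\begin{itemize}
\item[A1.] $\|\wh\theta-\theta_0\|=O_p(\Delta_n)$, where $\Delta_n\to0$.
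\item[A2.] If $x_\theta$ and $y_\theta$ are non-random,
 $T_\theta(x_\theta)\approx\alpha$ and $T_\theta(y_\theta)\approx\alpha$,
 then $x_\theta\approx y_\theta$.
\item[A3.] If $\wh T_\theta(x_\theta)\approx\alpha$ and
 $\wh T_\theta(y_\theta)\approx\alpha$, then $x_\theta\approx y_\theta$.
\item[A4.] $\wh T_\theta(q_\theta)\approx T^\circ_\theta(q_\theta)$.
\item[A5.] $T^\circ_\theta(q_\theta)\approx T_\theta(q_\theta)$.
\item[A6.] $T_\theta(q)\approx\alpha$.
\end{itemize}
The thresholds in A3 may be random, as they are in GLPY, where A3 is applied
to $\wh Q$.

\askip
\noindent
{\bf Theorem 1.} {\sl If A1--A6 hold, the estimator (\ref{b3}) satisfies
$\wh Q/q\pto1$ as $n\to\infty$. So does any other estimator for which
(\ref{a2}) holds.}

\askip
\noindent
{\bf Proof.} By the quantile transformation we may take
$\xi_i^\star=\min\{x:\wh T_{\wh\theta}(x)\le\pi_nV_i\}$, where
$V_1,\cdots,V_m$ are independent $U(0,1)$ variables, independent of the
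data. Then $\wh Q$ comes from the $k$-th smallest of them, $V_{(k)}$, which
has mean $k/(m+1)$ and variance at most $k/m^2$. Put $w=\pi_nV_{(k)}$. By
Chebyshev's inequality, (\ref{b2}) and the definition of the minimum,
\begin{equation}\label{c1}
w\approx\alpha,\qquad
\wh T_{\wh\theta}(x)\ge w\;\mbox{ for }x<\wh Q,\qquad
\wh T_{\wh\theta}(x)\le w\;\mbox{ for }x>\wh Q .
\end{equation}
For an estimator satisfying (\ref{a2}), the same holds with
$w=\wh T_{\wh\theta}(\wh Q)$.

Let $y_\theta=(\wh Q+q_\theta)/2$ for $\theta=\wh\theta$, and
$y_\theta=q_\theta$ otherwise. Either $y_\theta=q_\theta$, or else
$\theta=\wh\theta$ and $y_\theta$ lies strictly between $q_\theta$ and
$\wh Q$. In both cases monotonicity and (\ref{c1}) show that
\[
\wh T_\theta(y_\theta)\;\mbox{ lies between }\;\wh T_\theta(q_\theta)\;
\mbox{ and }\;w .
\]
Both bounds are $\approx\alpha$, the first by A4, A5 and (\ref{b1}). Hence
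$y_\theta\approx q_\theta$ by A3, while $q_\theta\approx q$ by A2, A6 and
(\ref{b1}). Thus $2y_\theta-q_\theta\approx q$. At $\theta=\wh\theta$ the
left side equals $\wh Q$, so for all $\epsilon,M>0$,
\[
P(|\wh Q/q-1|>\epsilon)\le P(\|\wh\theta-\theta_0\|>M\Delta_n)+o(1).
\]
Let $n\to\infty$ and then $M\to\infty$, and use A1. \qed

\askip
\noindent
{\bf Remark 2}. (i) The second paragraph of the proof replaces the whole of
the original argument, and starts from the weaker premise (\ref{c1}) in
place of (\ref{a2}). The first paragraph proves that premise, a step which
has no counterpart in GLPY.

(ii) In the printed form of A2 and A3 the concluding supremum runs over all
of $\Theta$. That form implies ours, so the theorem holds for it as well.
Taken literally it even forces $\Theta=\{\theta_0\}$: by A6 one may take
$x_\theta=q$, and $y_\theta$ equal to $q$ on the ball and to $2q$ off it.
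In that case (\ref{b1}) is not needed, because we use it only in the form
$T_\theta(q_\theta)\approx\alpha$, which is then A6.

(iii) Theorem~2 of GLPY is an application of Theorem~1 to regularly varying
copula densities. Its proof is a verification of A2--A6, which we do not
revisit.

\askip

The two examples below are not needed for the proof. In both, $p=2$, the
components $X_1$ and $X_2$ are independent $U(0,1)$, and $\Theta$ consists of
the independence copula alone. Hence A1 is trivial and we omit $\theta$. Let
$N_j(t)$ be the number of $i$ with $X_{ij}<t$. Since $\wh F_j^{-1}(u)<t$ if
and only if $u\le N_j(t)/(n+1)$, the set
$\{\bu\in D_n:\max_j\wh F_j^{-1}(u_j)<t\}$ has area
\[
L(t)=(n+1)^{-2}\,\{N_1(t)-1\}_+\,\{N_2(t)-1\}_+ .
\]
The counts $N_1(t)$ and $N_2(t)$ are independent ${\rm Bin}(n,t)$ variables.
Therefore, when $t\to0$ and $nt\to\infty$,
\begin{equation}\label{c2}
L(t)/t^2\pto1,\qquad {\rm area}\big([0,t)^2\cap D_n\big)/t^2\to1 .
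\end{equation}

\askip
\noindent
{\bf Example 1: Failure of (\ref{a2}).} Let
$\xi=\lceil-\log_2\max(X_1,X_2)\rceil$, $r=\lfloor\frac34\log_2n\rfloor$ and
$\alpha=4^{-r}$, which is of order $n^{-3/2}$. For $x\ge0$ we have
$T(x)=4^{-\lfloor x\rfloor}$ and $\wh T(x)=L(2^{-\lfloor x\rfloor})$. Thus
$q=r$, and (\ref{b1}) and A6 hold. From (\ref{c2}) we obtain A4, A5 and
\[
\wh T(r\pm1)/\alpha\pto4^{\mp1}=T(r\pm1)/\alpha .
\]
By monotonicity, any threshold satisfying the premise of A2 or A3 lies in
$(r-1,r+1)$ with probability tending to one. As $r\to\infty$, A2 and A3
follow.

Now $\wh T(r)\ge\alpha$ whenever $N_j(2^{-r})\ge1+(n+1)2^{-r}$ for $j=1,2$.
By the central limit theorem the probability of the latter event tends to
$1/4$. On that event, the conditional probability that at least $k$ of the
$\xi_i^\star$ exceed $r$ is no less than
$P\{{\rm Bin}(m,\alpha)\ge k\}$, which tends to $1/2$. When this happens
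$\wh Q\ge r+1$, and so $\wh T(\wh Q)\le\wh T(r+1)$. Consequently
\[
\liminf_{n\to\infty}P\{\wh T(\wh Q)\le\alpha/3\}\ge1/8 .
\]
Hence (\ref{a2}) fails however fast $m$ grows, although Theorem~1 applies.

\askip
\noindent
{\bf Example 2: Bounded $m\alpha$.} Let $\xi=1/\max(X_1,X_2)$ and
$\alpha=n^{-3/2}$. Then $T(x)=x^{-2}$ and $\wh T(x)=L(1/x)$ for $x>1$, and
$q=n^{3/4}$. By (\ref{c2}), $\wh T(sq)/\alpha\pto s^{-2}$ for every $s>0$,
and (\ref{b1}) and A2--A6 follow as in Example~1. Fix $k\ge1$ and take
$m=\lceil k/\alpha\rceil$. The number of $\xi_i^\star$ exceeding $2q$ then
converges in distribution to a Poisson variable $Z$ with mean $k/4$. Thus
$P(\wh Q>2q)\to P(Z\ge k)>0$, and $\wh Q$ is not consistent.

\section*{Conclusions}

The consistency theorem of GLPY does not require the estimator to solve the
equation $\wh T_{\wh\theta}(x)=\alpha$, even asymptotically. It is enough
that the fitted tail crosses a level close to $\alpha$ at the estimator, and
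a sample quantile has this property by construction. The midpoint of the
estimator and the model quantile is then an approximate solution, to which
the uniqueness condition applies directly. No analysis of the atoms of the
bootstrap distribution is needed.

\section*{References}
\begin{description}
\item
De Haan, L. and Ferreira, A. (2006). {\sl Extreme Value Theory: An
Introduction}. Springer, New York.
\item
Gong, J., Li, Y., Peng, L. and Yao, Q. (2013). Estimation of extreme
quantiles for functions of dependent random variables. arXiv:1311.5604.
Journal version (2015): {\sl Journal of the Royal Statistical Society,
Series B}, {\bf 77}, 1001--1024.
\item
Mainik, G. (2015). Risk aggregation with empirical margins: Latin
hypercubes, empirical copulas, and convergence of sum distributions.
arXiv:1508.02749.
\item
Van de Geer, S.A. (2007). On non-asymptotic bounds for estimation in
generalized linear models with highly correlated design. In {\sl
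Asymptotics: Particles, Processes and Inverse Problems}. IMS Lecture
Notes--Monograph Series {\bf 55}, 121--134.
\item
Van der Vaart, A.W. (1998). {\sl Asymptotic Statistics}. Cambridge
University Press, Cambridge.
\end{description}

\end{document}
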